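# Microstructure Noise Driven by Latent Discrete Order Flow and Optimal Rates for Integrated Volatility Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of integrated volatility when microstructure noise is an unknown function of the history of an unobserved order flow. The order flow is finite-valued, exponentially mixing and independent of a continuous efficient price with bounded coefficients. Its effect on the noise fades at an exponential rate $\lambda$, and each order can be told from a finite window of noise values. In this model the customary rate $n^{1/4}$ can always be improved by a power of $n$, using prices alone. If the entropy rate $H$ of the order flow is below $4\lambda/3$ and volatility is $1/2$-Hölder in mean, we construct an estimator with the same $\sqrt n$ limit law as the realized volatility of the efficient price. If $H>4\lambda/3$, the rate $\sqrt n$ is unattainable, even when the orders are observed. For each law of the order flow we then determine the minimax rate up to logarithms, allowing for an additional small bounded noise component, and attain it by a multi-step estimator. For Markov order flow without that component the exponent is explicit, and it equals $1/2$ exactly when $H\le2\lambda$. The lower bounds use one further dependence condition, which irreducible aperiodic Markov chains satisfy.

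## 1. Introduction

Transaction prices recorded at high frequency are commonly written as

$$Y=X+U,\tag{1}$$

where $X$ is the efficient log-price and $U$ is microstructure noise. Neither term is observed. A basic question is how much the second term costs when one estimates the integrated volatility of the first.

The standard answer is that the rate of convergence falls from $n^{1/2}$ to $n^{1/4}$. For i.i.d. Gaussian noise this loss is unavoidable (Gloter and Jacod, 2001; Reiß, 2011). Work on serially dependent noise has therefore sought to retain $n^{1/4}$ under weaker conditions; see Aït-Sahalia, Mykland and Zhang (2011), Jacod, Li and Zheng (2019), and Da and Xiu (2021).

Our starting point is Li, Laeven and Vellekoop (2020), henceforth LLV. They obtain the rate $n^{1/4}$ under strongly mixing noise, and they alternate between estimating volatility and estimating the autocovariances of the noise. They explain the dependence they find by the dynamics of buy and sell orders, and they infer the probability of order continuation without seeing any orders.

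That explanation says more about the noise than its autocovariances do. In models such as those of Roll (1984), Hasbrouck and Ho (1987), and Choi, Salandro and Shastri (1988), the trading component of the noise is generated by *discrete* events. The same pattern of orders then recurs during the day, and produces nearly the same pricing error each time. We ask what can be learned from these recurrences when neither the orders nor the market's response to them is known.

We take

$$U_i=\Phi(Q_i,Q_{i-1},\dots)+V_i.\tag{2}$$

Here $Q$ is a finite-valued order flow, $\Phi$ is an unknown nonlinear response, and $V$ is an unstructured remainder bounded by a small level $\iota\ge0$. The pair $(Q,V)$ is exponentially mixing and independent of $X$. The influence on $\Phi$ of orders more than $l$ trades old is $O(e^{-\lambda l})$, and distinct orders leave distinct traces in a finite window of values of $\Phi$. Section 2 gives the precise assumptions.

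The answer depends on how the entropy rate $H$ of the order flow compares with the resilience $\lambda$. For an irreducible aperiodic Markov order flow and $V=0$, our results are as follows.

| Entropy | Minimax rate for integrated volatility |
|---|---|
| $H<4\lambda/3$ | $\sqrt n$, with the noise-free asymptotic variance $2\int_0^1\sigma_t^4\,dt$ |
| $4\lambda/3<H\le2\lambda$ | $n^{1/2-o(1)}$, and no faster than $\sqrt{n/\log n}$ |
| $H>2\lambda$ | $n^{\theta+o(1)}$, with an explicit $\theta\in(1/4,1/2)$ |

The first threshold does not require the Markov property (Theorems 3.1 and 3.2). Nor does the general description of the rate, which holds up to logarithms and includes the remainder $V$ (Theorems 4.1 and 4.2). The upper bounds use prices only, while the lower bounds allow the orders to be observed. Data on the orders therefore cannot move the threshold or change the exponent.

Rates faster than $n^{1/4}$ are known in other settings. The closest work is that of Li, Xie and Zheng (2016), Chaker (2017), and Clinet and Potiron (2021). They obtain the rate $\sqrt n$ when the noise is a *parametric* function of *observed* trading variables, and they cover features such as jumps that we exclude. In (2) the trading variables are latent, and the response is nonparametric with infinite memory. Robert and Rosenbaum (2012) reconstruct the efficient price in a parametric model of price discreteness. Bibinger, Jirak and Reiß (2016) obtain $n^{1/3}$ for independent one-sided errors. To our knowledge, the role of the entropy of the order flow has not been identified before.

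Several of our tools have precedents. Lalley (1999) denoises a chaotic signal by matching stretches of its orbit, and the link between recurrence and entropy is classical (Ornstein and Weiss, 1993). Estimating a variance from matched observations appears in Müller, Schick and Wefelmeyer (2003). Shen, Gao, Witten and Han (2020) give its minimax theory for observed i.i.d. covariates, and Theorem 3.2 adapts the device, used there, of hiding variance in a random regression function. Our multi-step estimator applies the alternating principle of LLV to the paths of price and noise, and ends with the estimator of Zhou (1996).

Section 2 sets out the framework. Section 3 determines when the noise is asymptotically costless. Section 4 presents the multi-step estimator and the minimax rate. Section 5 interprets the results and Section 6 concludes. The proofs are in the appendix.

## 2. Framework and Assumptions

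The efficient log-price is

$$X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,$$

where $W$ is a Brownian motion for a filtration $(\mathcal F_t)_{t\le1}$. We observe $Y_i=X_{i/n}+U_i$ for $i=0,\dots,n$, and we estimate $\mathrm{IV}=\int_0^1\sigma_t^2\,dt$. Write $\Delta_iY=Y_i-Y_{i-1}$ and $x_i=X_{i/n}-X_{(i-1)/n}$.

Fix a finite set $\mathcal A$ of $A\ge2$ order types, constants $\lambda,\delta>0$ and $R\ge2$, and an integer $w\ge0$. The level $\iota\in[0,\delta/10]$ may depend on $n$.

**Assumption 2.1 (Efficient price).** The drift is progressively measurable with $|a|\le R$. The volatility is adapted and càdlàg, with $1/R\le\sigma\le R$ and $\mathbb E|\sigma_t-\sigma_s|\le R|t-s|^{1/2}$.

The last condition is used only in Theorem 3.1. Leverage is unrestricted.

For $\Phi:\mathcal A^{\mathbb N}\to\mathbb R$, let $\|\Phi\|_\lambda$ be the smallest $C$ such that $|\Phi|\le C$ and such that the values of $\Phi$ differ by at most $Ce^{-\lambda l}$ on histories whose $l$ most recent orders agree. For $q\in\mathcal A^{\mathbb Z}$, put $\Phi_i(q)=\Phi(q_i,q_{i-1},\dots)$.

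**Assumption 2.2 (Market microstructure noise).** The noise is given by (2), where:

1. The sequence $(Q_i,V_i)_{i\in\mathbb Z}$ is stationary and independent of $\mathcal F_1$, with $Q_i\in\mathcal A$ and $|V_i|\le\iota$. Its $\beta$-mixing coefficients satisfy $\beta_h\le Re^{-h/R}$.
2. The response satisfies $\|\Phi\|_\lambda\le R$.
3. If $q,q'$ belong to the support of the law of $Q$ and $q_0\ne q_0'$, then $\max_{|h|\le w}|\Phi_h(q)-\Phi_h(q')|\ge2\delta$.

Throughout, $\mu$ is a fixed law of $Q$ that satisfies the mixing bound. We write $\mathcal P(\mu,\iota)$ for the class of all models that satisfy Assumptions 2.1 and 2.2 with this law. None of our estimators uses $\mu$.

Let $Q_i^{(l)}=(Q_{i-l+1},\dots,Q_i)$, and let $\mu(u)=\mathbb P(Q_0^{(l)}=u)$ for a word $u\in\mathcal A^l$. The entropy rate is

$$H=-\lim_{l\to\infty}\frac1l\sum_{u\in\mathcal A^l}\mu(u)\log\mu(u).$$

The next assumption is needed only for the lower bounds.

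**Assumption 2.3.** For all $E\in\sigma(Q_i:i\le0)$ and $F\in\sigma(Q_i:i\ge1)$, we have $\mathbb P(E\cap F)\le R\,\mathbb P(E)\mathbb P(F)$. Moreover, some response $\Phi^\circ$ has $\|\Phi^\circ\|_\lambda<R$ and satisfies Assumption 2.2(3) with a constant larger than $\delta$.

The second part says that the class of responses has an interior point. For $R$ large enough, every function of a stationary, irreducible, aperiodic finite Markov chain satisfies the first part and the mixing bound.

**Remark 2.1 (Examples).** The following responses satisfy Assumption 2.2(2)–(3) for suitable constants.

- The bid-ask bounce $\Phi_i=sQ_i/2$, with spread $s>0$ and $Q_i=\pm1$.
- Linear transient impact $\Phi_i=\sum_{j\ge0}g_jQ_{i-j}$, with $\mathcal A\subset\mathbb R$, $g_j=O(e^{-\lambda j})$, and $\sum_jg_jz^j\ne0$ for $|z|=1$. Part 3 follows by truncating the inverse filter, which is summable by Wiener's lemma.
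- Nonlinear adjustment $\Phi_i=F(\Phi_{i-1},Q_i)$, where each $F(\cdot,a)$ is an $e^{-\lambda}$-Lipschitz map of a compact interval into itself and $F(y,a)\ne F(y,b)$ for $a\ne b$. Here $w=1$.

The noise itself need not be discrete. With independent fair signs, $U_i=U_{i-1}/2+Q_i$ is uniformly distributed and has the autocorrelations of a Gaussian AR(1) process. It is not strongly mixing (Andrews, 1984). Thus neither our class nor that of LLV contains the other.

## 3. Estimation without Loss of Efficiency

### 3.1 Labelling the trades

Divide $\{0,\dots,n\}$ into consecutive blocks with between $n^{2/3}$ and $3n^{2/3}$ elements. Let $\tilde Y_i$ be $Y_i$ minus the average of $Y$ over its block. Join two times $i,j\in\{w,\dots,n-w\}$ if

$$\max_{|h|\le w}|\tilde Y_{i+h}-\tilde Y_{j+h}|\le\delta.$$

The *label* $S_i$ is the connected component of $i$ in this graph.

**Proposition 3.1.** *There is an integer $m$, depending only on the fixed constants, such that the following holds with probability $1-O(n^{-1/3})$, uniformly over $\mathcal P(\mu,\iota)$. For all $i,j\in\{w,\dots,n-w\}$,*

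$$Q_{i+h}=Q_{j+h}\ \text{ for all }|h|\le m\quad\Longrightarrow\quad S_i=S_j\quad\Longrightarrow\quad Q_i=Q_j.$$

*Proof.* See Appendix B. ∎

The labels are thus an exact recoding of the orders. We call $S_i^{(k)}=(S_{i-k+1},\dots,S_i)$ the *context* of depth $k$ at time $i$. On the event in the proposition, noise values with the same context differ by at most $Re^{-\lambda k}+2\iota$.

### 3.2 The matched-return estimator

For a given $k$, group the times $w+k\le i\le n-w$ into *cells* according to their context. Call a time *regular* if it lies in a cell with at least three elements. For a regular time $i$ in a cell $\mathcal C$, put

$$z_i=\frac1{(|\mathcal C|-1)(|\mathcal C|-2)}\sum_{\substack{j,l\in\mathcal C\setminus\{i\}\\ j\ne l}}(\Delta_iY-\Delta_jY)(\Delta_iY-\Delta_lY).$$

The noise nearly cancels in each factor, so $z_i$ serves as a proxy for $x_i^2$.

Assign each time in $\{1,\dots,n\}$ to the nearest regular time, taking the earlier one in case of a tie. Let $\omega_i$ be the number of times assigned to $i$, so that $\omega_i=0$ if $i$ is not regular. Define

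$$D_k=\#\{\text{cells}\}+\sum_{i=1}^n(\omega_i-1)^2.$$

Let $\hat k$ be the largest $k\in[1,\log^2n]$ with $D_k\le n/\log n$. At this depth, set

$$\widehat{\mathrm{IV}}_{\rm match}=\sum_{i\text{ regular}}\omega_iz_i,\qquad \widehat{\mathrm{AV}}=\frac{2n}3\sum_{\mathcal C}\sum_{i\in\mathcal C}\Big(\Delta_iY-\frac1{|\mathcal C|}\sum_{j\in\mathcal C}\Delta_jY\Big)^4.$$

Here and below, an estimator is set to zero if its construction fails. The only inputs other than prices are $w$ and $\delta$.

### 3.3 Asymptotic theory: The central limit theorem and its threshold

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold with $H<4\lambda/3$ and $\iota=o(n^{-3/4})$. Then, uniformly over $\mathcal P(\mu,\iota)$,*

$$\sqrt n\Big(\widehat{\mathrm{IV}}_{\rm match}-\sum_{i=1}^nx_i^2\Big)\overset{\mathbb P}{\longrightarrow}0.\tag{3}$$

*For each efficient price process, $\mathcal F_1$-stably in law,*

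$$\sqrt n\big(\widehat{\mathrm{IV}}_{\rm match}-\mathrm{IV}\big)\longrightarrow\Big(2\int_0^1\sigma_t^4\,dt\Big)^{1/2}Z,$$

*where $Z$ is standard normal and independent of $\mathcal F_1$. Moreover, $\widehat{\mathrm{AV}}\to2\int_0^1\sigma_t^4\,dt$ in probability.*

*Proof.* See Appendix C. ∎

The constant $4/3$ arises as follows. Typical contexts recur up to depth about $(\log n)/H$, so matching leaves an error of about $n^{-\lambda/H}$ in each return. The sum of the $n$ squared errors is $o(n^{-1/2})$ when $H<4\lambda/3$. The next theorem shows that no estimator can improve this constant.

**Theorem 3.2.** *Let Assumption 2.3 hold and let $H>4\lambda/3$. There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_T\ \sup_{\mathcal P(\mu,0)}\mathbb P\Big(|T-\mathrm{IV}|\ge c\sqrt{\frac{\log n}n}\Big)\ge\frac13,$$

*where $T$ ranges over all estimators based on $Y_0,\dots,Y_n$ and the entire sequence $Q$.*

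*Proof.* See Appendix D. ∎

## 4. Multi-Step Estimators and the Minimax Rate

### 4.1 Setup and notation

A deeper context cancels more of the noise but recurs less often. To quantify this, put

$$r_l=e^{-\lambda l}+\iota,\qquad p_n(l)=\sum_{u\in\mathcal A^l}\mu(u)\min\{1,n\mu(u)\},\qquad p_n(0)=1.$$

Roughly, $r_l$ is the precision of a match of depth $l$, and $np_n(l)$ is the number of trades that have such a match. Define the effective sample size

$$K_n=\max_{0\le l\le\log^2n}\ \min\Big\{np_n(l),\ \frac{\sqrt{np_n(l)}}{r_l}\Big\}.\tag{4}$$

Taking $l=0$ shows that $c\sqrt n\le K_n\le n$ for some $c>0$.

### 4.2 The multi-step estimator

Let $M=\lceil\log^3n\rceil$, $J=\lceil\log n\rceil$ and $N=\lfloor(n-M)/((2J+2)M)\rfloor$. For $j=0,\dots,J$, define the interleaved grids

$$\mathcal G_j=\big\{\big((2J+2)(g-1)+2j+1\big)M:\ g=1,\dots,N\big\},\qquad\mathcal G_j'=\mathcal G_j+M.$$

At a given depth, a time in $\mathcal G'_j$ is *matched* if its context also occurs on $\mathcal G_j$.

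**Step 0.** Let $\hat N_l$ be the number of matched times in $\mathcal G_0'$ at depth $l$. Put

$$\hat K=\max_{0\le l\le\log^2n}\min\{\hat N_l,\hat N_l^{1/2}/r_l\},\qquad B=\lfloor\hat K/\log^3n\rfloor.$$

All later steps use the smallest maximizing depth $\hat l$. Divide the indices $g=1,\dots,N$ into $B$ consecutive groups with between $N/(2B)$ and $2N/B$ elements. This divides every grid into $B$ *bins*. Write $b(i)$ for the bin of time $i$, and set $\hat X_b^{0}=0$ for all $b$.

**Steps $j=1,\dots,J$.** First estimate the noise for each context $u$ that occurs on $\mathcal G_j$:

$$\hat U^{j}(u)=\text{average of }\ Y_t-\hat X^{j-1}_{b(t)}\ \text{ over }t\in\mathcal G_j\text{ with }S_t^{(\hat l)}=u.$$

Then update the price in each bin:

$$\hat X_b^{j}=\text{average of }\ Y_i-\hat U^{j}\big(S_i^{(\hat l)}\big)\ \text{ over matched }i\in\mathcal G_j'\text{ with }b(i)=b.$$

The estimator is

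$$\widehat{\mathrm{IV}}_{\rm multi}=\sum_{b=3}^{B-1}\big(\hat X^{J}_b-\hat X^{J}_{b-1}\big)\big(\hat X^{J}_{b+1}-\hat X^{J}_{b-2}\big).\tag{5}$$

It uses the prices and the bounds $w,\delta,\lambda,\iota$.

### 4.3 Asymptotic theory: Upper and lower bounds

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2,*

$$\sup_{\mathcal P(\mu,\iota)}\mathbb P\Big(\big|\widehat{\mathrm{IV}}_{\rm multi}-\mathrm{IV}\big|>K_n^{-1/2}\log^6n\Big)\longrightarrow0.$$

*Proof.* See Appendix E. ∎

**Theorem 4.2.** *Under Assumption 2.3,*

$$\liminf_{n\to\infty}\ \inf_T\ \sup_{\mathcal P(\mu,\iota)}\mathbb P\Big(|T-\mathrm{IV}|\ge K_n^{-1/2}\log^{-5}n\Big)\ge\frac12,$$

*where $T$ ranges over all estimators based on $Y_0,\dots,Y_n$ and the entire sequence $Q$.*

*Proof.* See Appendix F. ∎

The minimax rate is therefore $K_n^{1/2}$, up to logarithms. It can be evaluated as follows.

**Corollary 4.1.** *(i) For every $H'>H$ there is $c>0$ such that, for large $n$,*

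$$c\min\Big\{n,\frac{\sqrt n}{n^{-\lambda/H'}+\iota}\Big\}\le K_n\le\min\Big\{n,\frac{\sqrt n}\iota\Big\}.$$

*In particular, if $\iota=0$, the rate exceeds $n^{1/4}$ by a power of $n$. If also $H<2\lambda$, it is $\sqrt n$ up to logarithms.*

*(ii) Let $\iota=0$, and let $Q$ be an irreducible aperiodic Markov chain on $\mathcal A$ with transition matrix $(P_{ab})$. Let $e^{-\tau(q)}$ be the spectral radius of the matrix with entries $P_{ab}^{\,q}$. Then $K_n^{1/2}=n^{\theta+o(1)}$, where*

$$\theta=\min_{1\le q\le2}\ \frac{q\lambda}{2\lambda+\min\{\tau(q),2\lambda\}}.\tag{6}$$

*We always have $\theta>1/4$, and $\theta=1/2$ if and only if $H\le2\lambda$. For independent, uniformly distributed orders, $\theta=\min\{1/2,\ 1/4+\lambda/(2H)\}$.*

*Proof.* See Appendix G. ∎

**Remark 4.1.** The quantity $\tau(q)/(q-1)$ is the Rényi entropy rate of order $q$. The two thresholds depend only on the Shannon entropy. Beyond the second threshold, unusually probable order patterns matter as well, because they recur at greater depths.

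**Remark 4.2.** If $\iota\ge n^{-\lambda/H'}$ for some $H'>H$, part (i) gives the rate $\min\{n^{1/2},n^{1/4}\iota^{-1/2}\}$, up to logarithms. Only the size of the unstructured remainder then matters, although the order-flow component is of order one. A fixed $\iota>0$ returns the classical exponent $1/4$.

## 5. Economic Interpretation

Consider buy and sell orders that form a symmetric Markov chain with reversal probability $\pi\in(0,1)$, and let $V=0$. Then

$$H=-\pi\log\pi-(1-\pi)\log(1-\pi),\qquad\tau(q)=-\log\big(\pi^q+(1-\pi)^q\big).$$

For a pure bid-ask bounce, the long-run variance of the noise is proportional to $(1-\pi)/\pi$, so order continuation makes pre-averaging less accurate. For the optimal rate it works in the opposite direction. Lowering $\pi$ from $1/2$ reduces $H$ and increases $\tau(q)$ for $q>1$. Both quantities are unchanged when $\pi$ is replaced by $1-\pi$, so predictable reversals help exactly as much as predictable continuations.

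As an illustration, take the continuation probability $0.87$ reported for Citigroup in the arXiv version of LLV. Then $H\approx0.386$. Measure resilience by the half-life $(\log2)/\lambda$. The noise is asymptotically costless for half-lives below about $2.39$ trades. The exponent remains $1/2$ up to about $3.59$ trades, and it is about $0.36$ at a half-life of ten trades. These figures only illustrate the formulas, since LLV did not estimate model (2).

## 6. Conclusion

When dependent noise is generated by discrete orders, its cost is governed by the entropy of those orders relative to the speed at which the market forgets them. Under our assumptions the cost vanishes asymptotically for $H<4\lambda/3$, the rate $\sqrt n$ is lost for $H>4\lambda/3$, and (4) gives the minimax rate up to logarithms. Prices alone suffice to attain these rates.

The analysis does not settle efficiency at $H=4\lambda/3$ or the exact logarithmic factors. Like LLV, we assume that the noise is independent of a continuous efficient price. This excludes jumps, permanent price impact and rounding to a fixed tick. We also exclude long memory in the order flow. The estimators were designed for asymptotic analysis, and their finite sample performance has not been studied here.

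---

# Appendix

The positive constants $c$ and $C$ may change from line to line. They depend only on $\mu$, on the constants fixed in Section 2, and on auxiliary constants chosen in the proofs. All bounds are uniform over $\mathcal P(\mu,\iota)$, and $n$ is large.

## A. Preliminaries

We use four standard facts.

**Removing the drift.** By Girsanov's theorem, $X-X_0$ is a martingale under a measure $\tilde{\mathbb P}$ with an $\mathcal F_1$-measurable density. Since $a/\sigma$ is bounded, $\mathbb P(E)\le C\tilde{\mathbb P}(E)^{1/2}$ for every event $E$. The law of the noise and its independence from $\mathcal F_1$ are unchanged. To prove a bound in probability we may therefore take $a=0$, provided we do not use the condition on $\mathbb E|\sigma_t-\sigma_s|$.

**Coupling.** Take $r$ blocks of $(Q,V)$ whose index intervals are at distance at least $h$ from each other. By induction from the definition of $\beta_h$, their joint law is within $(r-1)\beta_h$ of the product of their laws in total variation.

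**Testing.** Suppose two priors on $\mathcal P(\mu,\iota)$ give constant values of $\mathrm{IV}$ that differ by $t$, and the resulting laws of the data are at total variation distance $d$. Then every estimator errs by at least $t/2$ with probability at least $(1-d)/2$ under one of the priors.

**Gaussian laws.** For positive definite $\Sigma_0$, with $\|\cdot\|_F$ the Frobenius norm,

$$\mathrm{TV}\big(\mathcal N(0,\Sigma_0),\mathcal N(0,\Sigma_1)\big)\le2\big\|\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I\big\|_F.\tag{A.1}$$

This is trivial if the norm exceeds $1/2$. Otherwise it follows from Pinsker's inequality and $y-\log(1+y)\le y^2$ for $|y|\le1/2$.

We also need a Shannon–McMillan theorem with a rate, and a bound on repeated words.

**Lemma A.1.** *For all $\eta,p>0$,*

$$\mathbb P\big(|k^{-1}\log\mu(Q_0^{(k)})+H|>\eta\big)=O(k^{-p}).$$

*Proof.* Put $\ell=\lfloor\sqrt k\rfloor$, $h=\lceil k^{1/4}\rceil$ and $r=\lfloor k/(\ell+h)\rfloor$. From a word of length $k$, extract $r$ blocks of length $\ell$ separated by gaps of length $h$. This omits $o(k)$ letters. The law of the extracted blocks is within $r\beta_h=O(k^{-p})$ of the product law $\tilde\mu$.

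Under $\tilde\mu$, the variable $-\log\tilde\mu(\cdot)$ is a sum of $r$ i.i.d. nonnegative terms, with total mean $kH+o(k)$. Each term exceeds $\ell\log A+y$ with probability at most $e^{-y}$, so its $L^q$ norm is $O(\ell)$ for every $q\ge2$. By the Marcinkiewicz–Zygmund and Markov inequalities, the complement of

$$\mathcal T=\{|\log\tilde\mu(\cdot)+kH|\le\eta k/2\}$$

has $\tilde\mu$-probability $O((\ell\sqrt r/k)^q)=O(k^{-q/4})$. Take $q\ge4p$.

At most $e^{k(H+\eta/2)+o(k)}$ words have their blocks in $\mathcal T$. Those among them with $\mu(u)<e^{-k(H+\eta)}$ have total probability at most $e^{-\eta k/2+o(k)}$. This proves one tail bound.

For the other, at most $e^{k(H-\eta)}$ words have $\mu(u)>e^{-k(H-\eta)}$. The elements of $\mathcal T$ extracted from them have total $\tilde\mu$-probability at most $e^{-\eta k/2}$. Adding $\tilde\mu(\mathcal T^c)$ and the coupling error completes the proof. ∎

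**Lemma A.2.** *Under Assumption 2.3, for $l\ge1$ and $u\in\mathcal A^l$,*

$$\mathbb P(Q_h^{(l)}=Q_0^{(l)})\le R\max_{v\in\mathcal A^l}\mu(v)\quad(1\le h<l),\qquad\mathbb P(Q_h^{(l)}=Q_0^{(l)}=u)\le R\mu(u)^2\quad(h\ge l).$$

*Proof.* The second bound is immediate. On the first event, $Q_t=Q_{t-h}$ for $h-l<t\le h$. Hence $Q_h^{(l)}$ equals a word determined by $(Q_t)_{t\le h-l}$. Apply Assumption 2.3 to each value of that word and sum. ∎

## B. Proof of Proposition 3.1

Write $\Phi_i=\Phi_i(Q)$. Approximating $\Phi_h$ by a function of its $\lfloor h/2\rfloor$ most recent orders gives

$$|\mathrm{Cov}(\Phi_0,\Phi_h)|\le C(e^{-\lambda h/2}+\beta_{\lceil h/2\rceil}).$$

Each block average of $\Phi_i$ therefore has variance $O(n^{-2/3})$. The squared oscillation of $X$ over a block has expectation $O(n^{-2/3})$. There are $O(n^{1/3})$ blocks. By Markov's inequality, with probability $1-O(n^{-1/3})$,

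$$\max_i|\tilde Y_i-(\Phi_i-\mathbb E\Phi_0)|\le2\iota+\delta/20\le\delta/4.$$

Work on this event. If $i$ and $j$ are joined, then $\max_{|h|\le w}|\Phi_{i+h}-\Phi_{j+h}|\le3\delta/2$, so $Q_i=Q_j$ by Assumption 2.2(3). This equality extends to connected components.

Now choose $m\ge w$ with $Re^{-\lambda(m-w)}\le\delta/2$. If $Q_{i+h}=Q_{j+h}$ for all $|h|\le m$, then $\max_{|h|\le w}|\Phi_{i+h}-\Phi_{j+h}|\le\delta/2$. Hence $i$ and $j$ are joined. ∎

**Reduction to a fixed code.** On the event in the proposition, $S_i$ is, up to renaming, the class of $(Q_{i-m},\dots,Q_{i+m})$ in some partition of $\mathcal A^{2m+1}$ that distinguishes central letters. Words that do not occur can be given classes of their own. The number of such partitions does not depend on $n$, and the estimators do not depend on the names of the labels.

By a union bound, it suffices to prove each convergence in probability below when the labels are *defined* by one fixed partition. We do so in Appendices C and E. The labels are then functions of $Q$ alone. A context of depth $k$ determines $Q_i^{(k)}$, and it is determined by $k+2m$ consecutive orders.

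## C. Proof of Theorem 3.1

**(i) The selected depth.** Choose $\kappa>3/(4\lambda)$ with $\kappa H<1$, and let $k=\lceil\kappa\log n\rceil$. We show that $\mathbb P(\hat k\ge k)\to1$.

The context at time $i$ is determined by the word $Q_{i+m}^{(k+2m)}$. Call a word of this length *frequent* if its probability is at least $(\log^3n)/n$. There are at most $n/\log^3n$ frequent words. By Lemma A.1, the other words have total probability $O(\log^{-4}n)$. The number of times with an infrequent word is thus $O_p(n/\log^4n)$.

Consider times spaced $\lceil C_1\log n\rceil$ apart, with $C_1$ so large that the mixing coefficient across the gaps between their words is at most $n^{-10}$. Coupling has two consequences.

First, the number of appearances of a given frequent word at these times may be treated as binomial with mean at least $c\log^2n$. By Chernoff's inequality and a union bound, every frequent word appears at least three times, with probability tending to one.

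Second, the probability that some sequence of $\lceil\log n\rceil$ successive times with this spacing carries only infrequent words is at most

$$n\big\{(C\log^{-4}n)^{\log n}+n^{-10}\log n\big\}\to0.$$

With probability tending to one, then, every irregular time has an infrequent word or is one of $O(\log n)$ boundary times, and all runs of irregular times have length $O(\log^2n)$. The sum of $\omega_i-1$ over regular times equals the number of irregular times. It follows that

$$\sum_i(\omega_i-1)^2=O_p(n/\log^2n),\qquad\#\{\text{cells}\}=O_p(n/\log^3n).$$

Hence $D_k\le n/\log n$ with probability tending to one, as required.

From now on condition on $(Q,V)$, assume $\hat k\ge k$, and write $D=D_{\hat k}\le n/\log n$. The cells and weights are now deterministic.

**(ii) The noise terms.** Subtracting a constant from all returns in a cell leaves $z_i$ unchanged. We may therefore replace $\Delta_iY$ by $x_i+e_i$, where $e_i$ is the noise return minus its cell average. By Assumption 2.2,

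$$|e_i|\le\varepsilon:=C(e^{-\lambda k}+\iota)=o(n^{-3/4}).$$

Since $\sum_i\omega_i=n$, the part of the estimator that is quadratic in $e$ is at most $4n\varepsilon^2=o(n^{-1/2})$ in absolute value.

The cross term is linear in $x$. The coefficient of $x_j$ is bounded by $C\varepsilon(\omega_j+\bar\omega_{\mathcal C})$, where $\bar\omega_{\mathcal C}$ is the average weight in the cell of $j$. With the drift removed, its second moment is at most $C\varepsilon^2n^{-1}\sum_j\omega_j^2\le C\varepsilon^2$. It is therefore negligible.

**(iii) The off-diagonal price terms.** The remaining part of the estimator is

$$\sum_i\omega_ix_i^2+\sum_{j\ne l}b_{jl}x_jx_l.$$

Here $b_{jl}=0$ unless $j$ and $l$ lie in the same cell $\mathcal C$ of size $d\ge3$, in which case

$$b_{jl}=-\frac{\omega_j+\omega_l}{d-1}+\frac{d\bar\omega_{\mathcal C}-\omega_j-\omega_l}{(d-1)(d-2)}.$$

Within such a cell,

$$\sum_{j\ne l}b_{jl}^2\le\frac Cd\sum_{i\in\mathcal C}\omega_i^2\le C\Big(1+\sum_{i\in\mathcal C}(\omega_i-1)^2\Big).$$

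Summing over cells gives $\sum b_{jl}^2\le CD$. With the drift removed, the $x_i$ are martingale differences with conditional variances at most $R^2/n$. Using orthogonality first in $l$ and then in $j$,

$$\mathbb E\Big(\sum_lx_l\sum_{j<l}b_{jl}x_j\Big)^2\le CD/n^2=o(1/n).$$

**(iv) The diagonal price terms.** Let $v_i=\int_{(i-1)/n}^{i/n}\sigma_t^2\,dt$. With the drift removed, $\sum_i(\omega_i-1)(x_i^2-v_i)$ is a martingale sum with second moment at most $CD/n^2=o(1/n)$.

Let $i^*$ be the regular time to which $i$ is assigned. The times assigned to $i^*$ form an interval, so $|i-i^*|\le\omega_{i^*}-1$. Under the original measure, Assumption 2.1 gives

$$\mathbb E\Big|\sum_i(\omega_i-1)v_i\Big|\le\sum_i\mathbb E|v_{i^*}-v_i|\le Cn^{-3/2}\sum_{i\text{ regular}}(\omega_i-1)^{3/2}\le Cn^{-3/2}D=o(n^{-1/2}).$$

Steps (i)–(iv) prove (3). The stable limit follows from the classical central limit theorem for realized volatility, which states that $\sqrt n(\sum_ix_i^2-\mathrm{IV})$ has the asserted limit (Jacod and Protter, 2012, Theorem 5.4.2).

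**(v) The variance estimator.** Each residual in $\widehat{\mathrm{AV}}$ equals $x_i-\bar x_{\mathcal C}+e_i$, where $\bar x_{\mathcal C}$ is the cell average. We have $n\sum_ie_i^4\le n^2\varepsilon^4\to0$. With the drift removed, the Burkholder–Davis–Gundy inequality gives $\mathbb E\bar x_{\mathcal C}^4\le C(n|\mathcal C|)^{-2}$. Hence

$$n\,\mathbb E\sum_{\mathcal C}|\mathcal C|\,\bar x_{\mathcal C}^4\le CD/n\to0.$$

Only $O(\log^2n)$ times lie outside the cells. By Minkowski's inequality, $\widehat{\mathrm{AV}}$ has the same limit in probability as $(2n/3)\sum_ix_i^4$. That limit is $2\int_0^1\sigma_t^4\,dt$ (Jacod and Protter, 2012, Theorem 3.4.1). ∎

## D. Proof of Theorem 3.2

We construct a small perturbation of $\Phi^\circ$ that imitates a random walk over a horizon of order $\log n$ trades.

**(i) The two priors.** Since $H>4\lambda/3$, there are $\kappa,\kappa',\eta>0$ with

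$$\kappa H>1+\eta,\qquad(\kappa+\kappa')\lambda<3/4.$$

Put $k=\lceil\kappa\log n\rceil$, $L=\lceil\kappa'\log n\rceil$ and $t=\sqrt{L/n}/30$. Call $u\in\mathcal A^k$ *rare* if $\mu(u)\le n^{-1-\eta}$. Let $\xi(u)$ be independent standard normal variables for rare $u$, and let $\xi(u)=0$ otherwise. Define

$$\zeta_i=\xi(Q_i^{(k)}),\qquad\Psi(Q_i,Q_{i-1},\dots)=\sqrt{t/n}\,\sum_{j=0}^{L-1}(1-j/L)\,\zeta_{i-j}.$$

Under the first prior, $\sigma^2=1$ and $\Phi=\Phi^\circ$. Under the second, $\sigma^2=1-t$ and $\Phi=\Phi^\circ+\Psi$. Under both, $a=0$, $V=0$, and $X_0$ is uniform on $[-n,n]$.

The function $\Psi$ depends on fewer than $k+L$ orders, and $\max_u|\xi(u)|=O_p(\sqrt{\log n})$. Therefore

$$\|\Psi\|_\lambda\le2e^{\lambda(k+L)}\sup|\Psi|=O_p\big(n^{(\kappa+\kappa')\lambda-3/4}\log^2n\big)=o_p(1).$$

By Assumption 2.3, conditioning the second prior on $\mathcal P(\mu,0)$ changes it by $o(1)$ in total variation.

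For models in the class, $|U_0|\le R$. Up to $O(1/n)$ in total variation, $Y_0$ is then uniform on $[-n,n]$ and independent of $Q$ and the returns. It thus suffices to compare the laws of the returns given $Q$, under the unconditioned priors.

**(ii) The conditional covariance.** Subtract the known increments of $\Phi^\circ$ from the returns and multiply by $\sqrt n$. Under the first prior the resulting vector is $\mathcal N(0,I)$.

The increment of $\Psi$ at time $i$ is $\sqrt{t/n}\,(\zeta_i-L^{-1}\sum_{j=1}^L\zeta_{i-j})$. Write the bracket as $(G\zeta)_i$, where $\zeta=(\zeta_{1-L},\dots,\zeta_n)$ and $G=G_0-G_1$. The matrix $G_0$ selects the coordinates $1,\dots,n$, and $G_1$ averages the preceding $L$ coordinates. We have $G_0G_0^\top=I$, $\|G_1\|\le1$ and $\|G_1\|_F^2=n/L$. Hence

$$\|G\|\le2,\qquad\|GG^\top-I\|_F\le3\sqrt{n/L}.$$

Given $Q$, the vector $\zeta$ is centered Gaussian with covariance

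$$\Gamma_{ij}=\mathbf 1\{Q_i^{(k)}=Q_j^{(k)}\text{ and this word is rare}\}.$$

Under the second prior the normalized returns are therefore $\mathcal N(0,I+E)$, where $E=t(G\Gamma G^\top-I)$. Thus

$$\|E\|_F\le t\big(3\sqrt{n/L}+4\|\Gamma-I\|_F\big).\tag{D.1}$$

**(iii) Counting repetitions.** By Lemma A.1, the words that are not rare have total probability $O(k^{-3})$. In particular, $\max_u\mu(u)=O(k^{-3})$. Separate the diagonal of $\Gamma-I$, the entries with $0<|i-j|<k$, and the entries with $|i-j|\ge k$. Lemma A.2 gives

$$\mathbb E\|\Gamma-I\|_F^2\le C\big(nk^{-3}+nk\cdot k^{-3}+n^{1-\eta}\big)=o(n/L).$$

By (A.1) and (D.1), the total variation distance, averaged over $Q$, is at most $1/5+o(1)$. The two values of $\mathrm{IV}$ differ by $t\ge c\sqrt{(\log n)/n}$. The testing bound completes the proof. ∎

## E. Proof of Theorem 4.1

We use a fixed code and remove the drift.

**(i) Reduction to independent observations.** In each $U_i$, replace all but the $\lfloor M/2\rfloor$ most recent orders by a fixed letter, leaving the labels unchanged. This changes each price by at most $Re^{-\lambda\lfloor M/2\rfloor}$. It changes each $\hat X_b^J$ by at most $2J$ times that amount, which is $o(n^{-3})$. Since $|\hat X_b^J|\le J\max_{i,t}|Y_i-Y_t|=O_p(J)$, the effect on (5) is negligible.

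The noise and contexts at a grid time $i$ now depend only on $(Q,V)$ over $[i-M/2,i+m]$. These intervals are at least $M/3$ apart. At a total variation cost of at most $n\beta_{\lfloor M/3\rfloor}\to0$, we may assume that the corresponding blocks are i.i.d. and independent of $X$.

**(ii) Step 0.** Fix a depth $l$ and let $\mu'$ be the law of a context. Let $\hat p$ be the $\mu'$-mass of the set of contexts that occur on one grid. Its mean is

$$\bar p_l=\sum_u\mu'(u)\big\{1-(1-\mu'(u))^N\big\}\ge\frac12\sum_uf(\mu'(u)),\qquad f(y)=y\min\{1,Ny\}.$$

A context is a function of a word of length $l+2m$, and $f$ is superadditive. Each word $u$ of length $l$ has an extension of length $l+2m$ with probability at least $A^{-2m}\mu(u)$. Hence $\bar p_l\ge\frac12A^{-4m}(N/n)p_n(l)$. Since $N$ is of order $n/\log^4n$,

$$N\bar p_l\ge c\,np_n(l)/\log^8n.\tag{E.1}$$

The indicators that distinct contexts occur are negatively correlated, and $y(1-y)^N\le1/N$. Thus

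$$\mathrm{Var}(\hat p)\le\bar p_l/N.\tag{E.2}$$

Given the blocks on $\mathcal G_0$, the count $\hat N_l$ is binomial with parameters $N$ and $\hat p$. It has mean $N\bar p_l$ and variance at most $2N\bar p_l$. By Chebyshev's inequality, with probability tending to one,

$$|\hat N_l-N\bar p_l|\le n^{1/10}\sqrt{N\bar p_l}\le\tfrac12\big(N\bar p_l+n^{1/5}\big)\qquad\text{for all }l\le\log^2n.$$

Apply this at a depth attaining (4). Together with (E.1) and $K_n\ge c\sqrt n$, it yields $\hat K\ge cK_n/\log^8n$.

At the selected depth, write $r=r_{\hat l}$ and $\bar p=\bar p_{\hat l}$. We have $\hat N_{\hat l}\ge\max\{\hat K,\hat K^2r^2\}$. This is much larger than $n^{1/5}$, so $N\bar p\ge\hat N_{\hat l}/2$. Consequently

$$B\ge\frac{cK_n}{\log^{11}n},\qquad\nu:=\frac{N\bar p}{8B}\ge\frac{\log^3n}{16}\max\{1,Br^2\}.\tag{E.3}$$

From now on condition on the blocks used in Step 0, and assume (E.3). The remaining blocks are still i.i.d.

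**(iii) Each bin has enough matches.** Let $\hat p_j$ be the mass of the contexts that occur on $\mathcal G_j$. By (E.2), $\mathbb P(\hat p_j<\bar p/2)\le1/(2B\nu)$. Given the blocks on $\mathcal G_j$, and if $\hat p_j\ge\bar p/2$, the number of matched times in a bin of $\mathcal G_j'$ is binomial with mean at least $2\nu$. It is below $\nu$ with probability at most $e^{-\nu/4}$.

Let $F_j$ be the event that every bin has at least $\nu$ matched times in each of Steps $1,\dots,j$, and let $F_0$ be the whole space. Then

$$\mathbb P(F_J^c)\le J\big\{1/(2B\nu)+Be^{-\nu/4}\big\}\to0.$$

**(iv) The error contracts.** To the bin with indices $g_0,\dots,g_1$ associate the time interval

$$I_b=\big((2J+2)M(g_0-1)/n,\ (2J+2)Mg_1/n\big].$$

These intervals are adjacent, have length at most $2/B$, and cover $[0,1]$ up to length $O(1/B)$. Let $X_{[b]}$ be the value of $X$ at the left endpoint of $I_b$. Let $\Omega^2$ be the average over $b$ of the squared oscillation of $X$ on $I_b$, so that $\mathbb E\Omega^2\le C/B$. We measure the error up to an additive constant:

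$$e_j^2=\min_{\alpha\in\mathbb R}\frac1B\sum_b\big(\hat X_b^j-X_{[b]}-\alpha\big)^2,\qquad\mathcal E_j=\mathbb E\big(e_j^2\mathbf 1_{F_j}\big).$$

Note that $\mathcal E_0\le C$.

Fix $j\ge1$ and work on $F_{j-1}$. Let $\alpha$ attain the minimum in $e_{j-1}^2$. For $t\in\mathcal G_j$, put $d_t=\hat X^{j-1}_{b(t)}-X_{t/n}-\alpha$. These variables depend only on $X$ and earlier steps, and

$$\frac1N\sum_{t\in\mathcal G_j}d_t^2\le4(e_{j-1}^2+\Omega^2).\tag{E.4}$$

Write $\mathrm{av}_u$ for the average over times in $\mathcal G_j$ with context $u$. A matched time $i\in\mathcal G_j'$ with context $u$ satisfies

$$Y_i-\hat U^j(u)=X_{i/n}+\alpha+\zeta_i,\qquad\zeta_i=U_i-\mathrm{av}_u(U_t)+\mathrm{av}_u(d_t).$$

Here $|U_i-\mathrm{av}_u(U_t)|\le Cr$.

Condition on $X$, on the blocks from earlier steps and from $\mathcal G_j$, and on the set of matched times in $\mathcal G_j'$. The $\zeta_i$ at matched times are then i.i.d. Their second moment $s_j^2$ satisfies

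$$s_j^2\le Cr^2+\frac2{\hat p_j}\sum_{u\text{ occurring on }\mathcal G_j}\mu'(u)\,\mathrm{av}_u(d_t^2).$$

To take the expectation of this bound, condition instead on $X$, on earlier steps, and on the *number* of occurrences of each context on $\mathcal G_j$. This fixes $\hat p_j$ and all the $d_t$. By exchangeability, the positions of any given context form a uniformly random subset of $\mathcal G_j$ of the given size. The conditional mean of $\mathrm{av}_u(d_t^2)$ is therefore the left side of (E.4). Hence

$$\mathbb E\big(s_j^2\mathbf 1_{F_{j-1}}\big)\le Cr^2+8\mathcal E_{j-1}+C/B.\tag{E.5}$$

Return to the first conditioning. On $F_j$, averaging within bins gives

$$\hat X_b^j=\bar X_b+\alpha'+\eta_b.\tag{E.6}$$

Here $\bar X_b$ is the average of $X$ over the matched times in bin $b$, and $\alpha'$ does not depend on $b$. The $\eta_b$ are conditionally independent and centered, with variances at most $s_j^2/\nu$. By (E.3), (E.5) and (E.6),

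$$\mathcal E_j\le2\mathbb E\Omega^2+\frac2\nu\mathbb E\big(s_j^2\mathbf 1_{F_{j-1}}\big)\le\frac CB+\frac{16}\nu\mathcal E_{j-1}.$$

Since $16/\nu\le1/e$, $J\ge\log n$ and $B\le n$, we obtain $\mathcal E_{J-1}\le C/B$. Using (E.3) and (E.5) once more, on $F_J$,

$$s^2:=s_J^2/\nu=O_p(1/B).\tag{E.7}$$

**(v) The final sum.** Insert (E.6) with $j=J$ into (5). The constant $\alpha'$ cancels, leaving three terms.

*The price term.* The matched times depend only on the orders, so we condition on them. Let $G_b(t)$ be the fraction of matched times $i$ in bin $b$ with $i/n\ge t$. Then

$$\bar X_b-\bar X_{b-1}=\int h_b\,dX,\qquad\bar X_{b+1}-\bar X_{b-2}=\int\tilde h_b\,dX,$$

where $h_b=G_b-G_{b-1}$ and $\tilde h_b=G_{b+1}-G_{b-2}$. Both functions take values in $[0,1]$. The function $h_b$ vanishes outside $I_{b-1}\cup I_b$. The function $\tilde h_b$ equals one on that set and vanishes outside $I_{b-2}\cup\dots\cup I_{b+1}$.

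The kernel $\mathcal K(s,t)=\sum_{b=3}^{B-1}h_b(s)\tilde h_b(t)$ is therefore bounded by one and vanishes for $|s-t|>8/B$. Its diagonal is $G_{B-1}-G_2$, which equals one outside a set of length $O(1/B)$. By Itô's formula, the price term is

$$\int_0^1\mathcal K(t,t)\sigma_t^2\,dt+\int_0^1\int_0^t\{\mathcal K(s,t)+\mathcal K(t,s)\}\,dX_s\,dX_t.$$

The first integral is $\mathrm{IV}+O(1/B)$. The second has second moment $O(1/B)$, by Itô's isometry and the bound on $\sigma$.

*The cross term.* Given $X$, this is a centered linear form in the $\eta_b$. Its conditional variance is at most

$$Cs^2\sum_b(\bar X_b-\bar X_{b-1})^2=O_p(1/B).$$

*The noise term.* The sum $\sum_b(\eta_b-\eta_{b-1})(\eta_{b+1}-\eta_{b-2})$ is a linear combination, with bounded coefficients, of $O(B)$ products $\eta_b\eta_{b'}$ with $b<b'$. These products are conditionally orthogonal. Its conditional second moment is at most $CBs^4=O_p(1/B)$.

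Thus $\widehat{\mathrm{IV}}_{\rm multi}-\mathrm{IV}=O_p(B^{-1/2})$. By (E.3) this is $O_p(K_n^{-1/2}\log^{11/2}n)$, which proves the theorem. ∎

## F. Proof of Theorem 4.2

Write $K=K_n$, $l^*=\lfloor\log^2n\rfloor$ and $t=2K^{-1/2}\log^{-5}n$. We compare $X=W$ with $X=\sqrt{1+t}\,W$, using the same prior on the noise.

**(i) The prior.** Let $\xi_l(u)$, for $1\le l\le l^*$ and $u\in\mathcal A^l$, be independent standard normal variables. Put $\Phi=\Phi^\circ+\Psi$, where

$$\Psi(Q_i,Q_{i-1},\dots)=\frac1{\log^2n}\sum_{l=1}^{l^*}e^{-\lambda l}\xi_l(Q_i^{(l)}).$$

Let the $V_i$ be i.i.d. $\mathcal N(0,\iota^2/\log^4n)$, independent of everything else.

Since $\max_{l,u}|\xi_l(u)|=O_p(\log n)$, we have $\|\Psi\|_\lambda=o_p(1)$. We obtain priors on $\mathcal P(\mu,\iota)$ by conditioning on $\|\Psi\|_\lambda$ being small and clipping $V_i$ at $\pm\iota$. These operations change the laws of the data by $o(1)$ in total variation, so we may ignore them.

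**(ii) Reduction to independent noise.** Let $l_i$ be the smallest $l\le l^*$ such that the word $Q_i^{(l)}$ occurs at no other time in $\{0,\dots,n\}$. Set $l_i=\infty$ if there is none.

If $l_i<\infty$, the variable $\xi_{l_i}(Q_i^{(l_i)})$ enters $Y_i$ and no other observation. Reveal $Q$ and all the $\xi$-variables except these. This can only increase the total variation distance. After subtracting known terms, the observations are

$$X_{i/n}+s_iZ_i,\qquad s_i^2=\frac{e^{-2\lambda l_i}+\iota^2}{\log^4n},$$

with independent standard normal $Z_i$. The observation at $i=0$ carries no information and can be dropped.

Let $\Sigma$ be the covariance matrix of $(W_{i/n})_{1\le i\le n}$, and let $\Lambda=\mathrm{diag}(s_i^2)$. The two covariance matrices are $\Sigma+\Lambda$ and $(1+t)\Sigma+\Lambda$. The eigenvalues of $\Sigma(\Sigma+\Lambda)^{-1}$ lie in $[0,1]$. By (A.1), the conditional total variation distance is at most

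$$2t\sqrt{\mathcal I},\qquad\mathcal I=\mathrm{tr}\big\{\Sigma(\Sigma+\Lambda)^{-1}\big\}.\tag{F.1}$$

**(iii) A bound on the trace.** Let $\mathcal S\subset\{1,\dots,n\}$ consist of the multiples of $\lceil n/K\rceil$ and all $i$ with $Ks_i^2\le1$. Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma''$ is the conditional covariance given $(W_{i/n})_{i\in\mathcal S}$.

The matrix $\Sigma'$ has rank at most $|\mathcal S|$ and satisfies $0\le\Sigma'\le\Sigma+\Lambda$. It contributes at most $|\mathcal S|$ to the trace. The diagonal of $\Sigma''$ vanishes on $\mathcal S$ and is at most $2/K$ elsewhere. Also $(\Sigma+\Lambda)^{-1}\le(\epsilon I+\Lambda)^{-1}$ for small $\epsilon>0$. Therefore

$$\mathcal I\le|\mathcal S|+\sum_{i\notin\mathcal S}\frac2{Ks_i^2}\le K+\sum_{i=1}^n\frac4{1+Ks_i^2}.\tag{F.2}$$

**(iv) Taking expectations.** Let $\ell_i=\min\{l_i-1,l^*\}$. Since $e^{-2\lambda l^*}\le1/n\le1/K$, in all cases

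$$1+Ks_i^2\ge cKr_{\ell_i}^2/\log^4n.$$

If $\ell_i=l\ge1$, then $Q_i^{(l)}$ occurs at another time. Treat the times at distance less than $l$ from $i$ separately from the others. Lemma A.2 gives

$$\mathbb P(\ell_i=l)\le2lR\max_u\mu(u)+\sum_u\min\{\mu(u),Rn\mu(u)^2\}\le C\log^2n\,\{p_n(l)+1/n\},$$

where we used $\max_u\mu(u)\le p_n(l)+1/n$. The final bound also holds for $l=0$.

By the definition of $K$, for every $l\le l^*$ either $np_n(l)\le K$ or $np_n(l)\le K^2r_l^2$. In both cases,

$$np_n(l)\min\{1,1/(Kr_l^2)\}\le K.$$

Inserting these bounds into (F.2),

$$\mathbb E\mathcal I\le K+C\log^6n\sum_{l=0}^{l^*}\{np_n(l)+1\}\min\Big\{1,\frac1{Kr_l^2}\Big\}\le CK\log^8n.$$

By (F.1) and Jensen's inequality, the total variation distance is at most $Ct\sqrt K\log^4n+o(1)\to0$. The testing bound completes the proof. ∎

## G. Proof of Corollary 4.1

**(i)** The upper bound follows from $p_n(l)\le1$ and $r_l\ge\iota$. For the lower bound, take $l=\lfloor(\log n)/H'\rfloor$. By Lemma A.1, the words with $\mu(u)\ge e^{-lH'}\ge1/n$ have total probability tending to one. Thus $p_n(l)\to1$, while $r_l\le C(n^{-\lambda/H'}+\iota)$.

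**(ii)** Define $\tau(q)$ for all real $q$ by keeping zero transition probabilities equal to zero. By the Perron–Frobenius theorem,

$$\frac1l\log\sum_{u\in\mathcal A^l:\,\mu(u)>0}\mu(u)^q\to-\tau(q).$$

The function $\tau$ is smooth, concave and nondecreasing, with $\tau(1)=0$ and $\tau'(1)=H>0$.

Suppose $l/\log n\to\kappa\in[0,\infty)$, and let $\chi_n=\log\{n\mu(Q_0^{(l)})\}/\log n$. For all real $y$,

$$\frac{\log\mathbb E\,n^{y\chi_n}}{\log n}\to\psi(y):=y-\kappa\tau(1+y).$$

Since $\psi$ is finite and differentiable, the Gärtner–Ellis theorem gives a large deviation principle for $\chi_n$. Its speed is $\log n$ and its rate function is the Legendre transform $\psi^*$. We apply Varadhan's lemma to $p_n(l)=\mathbb E\,n^{\min\{0,\chi_n\}}$; see Dembo and Zeitouni (1998, Theorems 2.3.6 and 4.3.1) for both results. Together with the minimax theorem, this yields

$$\frac{\log p_n(l)}{\log n}\to\sup_x\min_{0\le y\le1}\{yx-\psi^*(x)\}=\min_{0\le y\le1}\psi(y).$$

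Hence $np_n(l)=n^{\varphi(\kappa)+o(1)}$, where $\varphi(\kappa)=\min_{1\le q\le2}\{q-\kappa\tau(q)\}$.

Since $np_n(l)\le n^2\sum_u\mu(u)^2$ and $\tau(2)>0$, every maximizing depth in (4) is $O(\log n)$. Passing to subsequences along which $l/\log n$ converges, we obtain

$$\lim_n\frac{\log K_n}{\log n}=\sup_{\kappa\ge0}\min\Big\{\varphi(\kappa),\frac{\varphi(\kappa)}2+\kappa\lambda\Big\}=\sup_{\kappa\ge0}\ \min_{\substack{1/2\le s\le1\\1\le q\le2}}\big[sq+\kappa\{2(1-s)\lambda-s\tau(q)\}\big].$$

The bracket is linear in $\kappa$. In the variables $(s,sq)$, which range over a compact convex set, it is convex, because the perspective of the concave function $\tau$ is concave. The supremum and the minimum can therefore be exchanged.

The supremum over $\kappa$ equals $sq$ if $s\ge2\lambda/(2\lambda+\tau(q))$, and is infinite otherwise. The limit is thus

$$\min_{1\le q\le2}\ q\max\Big\{\frac12,\frac{2\lambda}{2\lambda+\tau(q)}\Big\}=2\theta,$$

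which proves (6).

The expression minimized in (6) is continuous, equals $1/2$ at $q=1$, and is at least $q/4$. Hence $\theta>1/4$. If $H\le2\lambda$, concavity gives $\tau(q)\le2\lambda(q-1)$, so $\theta=1/2$. If $H>2\lambda$, the expression has a negative derivative at $q=1$, so $\theta<1/2$.

For independent uniform orders, $\tau(q)=(q-1)H$. When $H>2\lambda$ the minimum is attained at $q=1+2\lambda/H$, which gives $\theta=1/4+\lambda/(2H)$. ∎
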